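\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Soft Squeezing for Sparse Learning in Less Than One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The slow kill method of She, Shen and Barbu converges geometrically to the minimax error level for $s$-sparse estimation. Its guarantee requires a pass over the $n\times p$ design matrix in every iteration, and does not cover the ``squeezing'' operation that makes the method fast in practice. This paper introduces soft squeezing, in which each feature is inspected with a probability that follows its current weight. For a fixed design and a general smooth loss, the iterates reach the same error level without ridge bias, under a regularity condition linear in the condition number. For sufficiently sparse models the whole computation takes $\mathcal O(np/\log(ep/s))$ operations, so most entries of the design are never read. A matching lower bound shows that no procedure can read fewer entries, up to a constant, whereas methods based on full or row-sampled gradients need order $np$.
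\end{abstract}

\section{Introduction}\label{sec:intro}
This paper asks how much of a large data matrix must be examined to fit a sparse model with optimal accuracy. We are given a design $X\in\mathbb R^{n\times p}$, a response $y$ and a loss $l(\beta)=l_0(X\beta;y)$. The target $\beta^*$ has at most $s$ nonzero entries, and the effective noise $\epsilon=-\nabla l_0(X\beta^*;y)$ is sub-Gaussian with scale $\sigma$. For this problem She, Shen and Barbu \cite{SSB} proposed slow kill,
\begin{equation}\label{eq:sk}
\beta^{(t+1)}=\Theta^{\#}\big\{\beta^{(t)}-\rho_{t+1}^{-1}X^T\nabla l_0(X\beta^{(t)};y);\,q_{t+1},\bar\eta_{t+1}\big\},
\end{equation}
where $\Theta^\#(\cdot\,;q,\bar\eta)$ retains the $q$ entries of largest magnitude and divides them by $1+\bar\eta$. Their main result \cite[Theorem 6 and Corollary 1]{SSB} shows that the statistical error of \eqref{eq:sk} decays geometrically to a level proportional to $\sigma^2q\log(ep/q)$, plus a bias proportional to $\bar\eta\|\beta^*\|_2^2$. A guarantee of this kind can be judged on three counts.

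(a) Regularity. With $\kappa_0$ denoting the restricted condition number, the shrinkage in that corollary can be switched off only when $q/s>\kappa_0^2/4$. Other thresholding methods need only $q/s\gtrsim\kappa_0$ \cite{LB,AS}. For worst-case objectives no smaller power of $\kappa_0$ is possible, under a small-set expansion hypothesis \cite{LMW}.

(b) Accuracy. For well-conditioned designs with columns of norm $\sqrt n$, the minimax rate is $\sigma^2s\log(ep/s)/n$ \cite{RWY}. Slow kill attains it, as do the lasso and Slope \cite{BLT}.

(c) Cost. Each step of \eqref{eq:sk} takes order $np$ operations. To save time, \cite{SSB} recommends squeezing, that is, deleting inactive columns for good, but its theorems concern the iteration without deletions. Multistage stochastic methods \cite{ANW,JKT} bring the total down to a single pass for random designs. To our knowledge, order $np$ is the lowest cost at which the minimax rate was previously known to be attainable.

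We improve the theorem of \cite{SSB} so that it matches the linear condition in (a) and the rate in (b), and goes below the cost in (c). The method, \emph{soft squeezing}, has the following properties.
\begin{itemize}
\item It reaches the minimax rate in $\mathcal O(np/\log(ep/s))$ operations, plus terms that are of lower order for sparse models (Theorem \ref{th:main}). The leading term involves neither the condition number nor the signal strength, and is smaller than the cost of \emph{one} step of \eqref{eq:sk}.
\item The design is fixed and may be correlated. No bound on its individual entries is needed, and the loss need not be a sum over observations.
\item The cost is optimal among all procedures, with no computational hypothesis (Theorem \ref{th:lower} and Corollary \ref{co:exact}). The gain over one-pass methods is a logarithmic factor, and no larger gain exists.
\end{itemize}

Section \ref{sec:why} determines, in the regression setting, what can be saved by reading the data selectively. Section \ref{sec:alg} gives the algorithm and its guarantees for a general loss, and compares them with earlier work. Section \ref{sec:sum} concludes. Proofs and implementation details are in the appendix.

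\emph{Notations and symbols.} We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum. The relation $a\lesssim b$ means $a\le Cb$, where $C$ and $c$ denote positive absolute constants. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$, and $\|h\|_{(s)}$ is the Euclidean norm of the $s$ entries of $h$ largest in magnitude. The columns of $X$ are $x_j$ and its rows are $\tilde x_i^T$. The numbers $\rho_-(k)$ and $\rho_+(k)$ are the minimum and maximum of $\|Xh\|_2^2$ over $k$-sparse unit vectors, so that $\rho_+(1)=\max_j\|x_j\|_2^2$. A centered vector $\epsilon$ is sub-Gaussian with scale $\sigma$ if $\EE\exp(\langle u,\epsilon\rangle^2/\sigma^2)\le2$ for every unit vector $u$. Ties in $\Theta^\#$ are broken arbitrarily, and $\clip(\cdot)$ is the projection onto $[-1/2,1/2]$.

Reading one entry of $X$, drawing a uniform random number and performing an elementary real operation (including a logarithm or a floor) each cost one unit. An evaluation of $\nabla l_0$ costs $\mathcal O(n)$. If $l_0$ is a sum over observations, one entry of $\nabla l_0$ costs $\mathcal O(1)$.

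\section{Why Read Unevenly?}\label{sec:why}
The limits are already visible in the linear model $y=X\beta^*+\epsilon$ with a well-conditioned design. We use two instances, both with independent observations and $\sigma$ of order one.
\begin{itemize}
\item In the \emph{binary model}, the entries of $X$ are independent uniform signs, $\|\beta^*\|_1\le1/4$, and $y_i\in\{-1,1\}$ has conditional mean $\tilde x_i^T\beta^*$.
\item In the \emph{Gaussian model}, $\tilde x_i\sim N(0,\Sigma)$ for an unknown $\Sigma$ with $I\preceq\Sigma\preceq2I$. The noise is Gaussian, independent of $X$, with variance in $[1/2,1]$.
\end{itemize}
A procedure receives $y$ for free and then reads entries of $X$ one at a time. It may be adaptive and randomized, and may compute without limit. It has \emph{budget} $Q$ if the expected number of entries read is at most $Q$ for all values of the parameters.

\begin{theorem}\label{th:lower}
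Let $p\ge16s$. In each case below, for every procedure $\hat\beta$ there are parameters with $\|\beta^*\|_0\le s$ under which the stated bound holds with probability at least $1/15$.
\begin{enumerate}
\item[(i)] In the binary model with budget $Q\ge s^2p$,
\[\|\hat\beta-\beta^*\|_2^2\ge c\,sp/Q.\]
\item[(ii)] In the Gaussian model with budget $Q\in[sp,np]$,
\[\|\hat\beta-\beta^*\|_2^2\ge c\,sp/\{Q\log(enp/Q)\}.\]
\item[(iii)] In the binary model, if the procedure never reads more than $n_0$ entries of any column, where $n_0\ge2s^2\log(p/s)$, then
\[\|\hat\beta-\beta^*\|_2^2\ge c\,s\log(ep/s)/n_0.\]
\end{enumerate}
\end{theorem}

Suppose that $n$ is large compared with $s^2\log(ep/s)$ and that we want an error of order $s\log(ep/s)/n$. By (iii), some columns must be read order $n$ times. A method that reads whole rows therefore costs order $np$. This applies to \eqref{eq:sk} with or without squeezing, to any solver that forms one full gradient, and to row-sampling methods such as \cite{ANW,JKT,SL}. In contrast, (i) asks only for $np/\log(ep/s)$ entries.

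\begin{remark}[The source of the logarithm]
The factor $\log(ep/s)$ in the minimax rate is the price of excluding almost all irrelevant features. Excluding half of them takes fewer observations by that factor, and only the survivors need further attention. This is the principle of distilled and sequential sensing \cite{HCN,MN}, where coordinates are measured separately. In regression the features interact, and a relevant one can have zero gradient until others have been fitted. Permanent deletion is then unsafe, so we lower the rate at which a feature is inspected but keep it positive.
\end{remark}

\section{Adaptive Control of Inspection Rates}\label{sec:alg}
We now turn to a general differentiable loss. Its curvature around $\beta^*$ is measured by
\[
G(\beta)=\langle\nabla l(\beta)-\nabla l(\beta^*),\beta-\beta^*\rangle,
\]
which is twice the symmetrized Bregman function of \cite{SSB}. We assume, for every $y$, that $\nabla l_0$ is $L_0$-Lipschitz and that for some $\mu>0$ and all $\beta$ with $\|\beta\|_0\le q$,
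\begin{equation}\label{eq:reg}
G(\beta)\ge\mu\|\beta-\beta^*\|_2^2,\qquad
L_0G(\beta)\ge\|\nabla l_0(X\beta)-\nabla l_0(X\beta^*)\|_2^2 .
\end{equation}
The first inequality holds when $\mu$ is the lower restricted isometry number used in \cite[Corollary 1]{SSB}. The second is automatic for convex $l_0$ \cite[Theorem 2.1.5]{Nes}. For a nonconvex loss it follows from $G(\beta)\ge\zeta\|X(\beta-\beta^*)\|_2^2$, after $L_0$ is replaced by $L_0\vee L_0^2/\zeta$. For least squares one can take $L_0=1$ and $\mu=\rho_-(q+s)$.

\subsection{Soft squeezing: algorithm design}
The algorithm sees the data through a \emph{sampler}. Given a sparse $\beta$ and a batch size $B$, the sampler draws an unbiased estimate $g$ of $\nabla l(\beta)$, any one coordinate of which can then be computed from $B$ entries of $X$. With $r=\nabla l_0(X\beta)$, our default choice is
\begin{equation}\label{eq:sampler}
g=\frac{\|r\|_2^2}{B}\sum_{k=1}^B\frac{\tilde x_{i_k}}{r_{i_k}},
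\qquad i_1,\dots,i_B\ \text{independent},\quad \EP(i_k=i)=\frac{r_i^2}{\|r\|_2^2},
\end{equation}
and $g=0$ if $r=0$.

The inputs are $s$, a confidence parameter $\delta\in(0,1)$, constants $L\ge\mu$, a noise level $\nu$, an $s$-sparse $\beta^{(0)}$, a radius $R_0\ge\|\beta^{(0)}-\beta^*\|_2$ and a target radius $R_*\in(0,R_0)$. (If $R_*\ge R_0$ there is nothing to do.) Put $c_0=2^{-14}$ and
\begin{gather*}
\kappa=L/\mu,\qquad m=\lceil\kappa s/c_0\rceil,\qquad M=\lceil\log_2(R_0/R_*)\rceil,\\
\Lambda=\log\frac{ep}{s\delta},\qquad
A=\frac{\Lambda}{1+s^{-1/2}\log(1/\delta)},\qquad
N=\kappa s\Lambda M\log(eM).
\end{gather*}
The number $A$ is the factor that we save. It always lies between $\log(ep/s)$ and $\sqrt s$, and it is of order $\log(ep/s)$ for fixed $\delta$.

Cycle $t=0,\dots,M-1$ uses the parameters
\begin{gather*}
R=2^{-t}R_0,\qquad W=\sqrt{2s}\,R,\qquad a=\frac{W}{2p},\qquad \gamma=\frac{c_0}{LW},\\
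B_t=1+\Big\lfloor\frac{\nu^2}{L\mu R^2}\Big\rfloor,\qquad
T_t=\lceil2c_0^{-2}\kappa s\Lambda\omega_t\rceil,\qquad \omega_t=\log\{2e(M-t)^2\}.
\end{gather*}
Each signed feature $v\in\{\pm e_1,\dots,\pm e_p\}$ has a weight $w_v$, reset to $a$ at the start of the cycle. The weights represent the point $\bar\beta=\beta^{(t)}+\sum_vw_vv$. The cycle consists of $T_t$ rounds, each with three steps.
\begin{enumerate}
\item[a)] Mark each $v$ for inspection, independently, with probability
\[\pi_v=\frac{w_v}{w_v+Aa}.\]
\item[b)] If $\|w\|_1>6W$, this is a \emph{shrinking round}, and $z_v=1/26$ for all $v$. Otherwise it is a \emph{learning round}. Independently of the marks, draw $v_1,\dots,v_m$ independently from the distribution $w/\|w\|_1$ and call the sampler with batch size $B_t$ at
\begin{equation}\label{eq:sparse}
\beta=\beta^{(t)}+\frac{\|w\|_1}{m}\sum_{k=1}^mv_k .
\end{equation}
Let $z_v=\clip(\gamma\langle v,g\rangle)$.
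\item[c)] For the marked $v$ only, compute $z_v$ and set $w_v\leftarrow a\vee w_v(1-z_v)$.
\end{enumerate}
At the end of the cycle, let $\tilde\beta$ be the average of the points $\bar\beta$ at the starts of the learning rounds (the first round is one of them). Set $\beta^{(t+1)}=\Theta^\#(\tilde\beta;s,0)$.

A feature at the floor $a$ is inspected in about one round out of $A$, while a feature of large weight is inspected almost always. The total weight never exceeds $9W$, so a round inspects $\mathcal O(p/A)$ features on average.

\subsection{Statistical accuracy and total cost}
Our main result is the following.

\begin{theorem}\label{th:main}
Let $X$ be fixed with $\rho_+(1)\le\bar\rho$, and let the effective noise be sub-Gaussian with scale $\sigma$. Put $L=L_0\bar\rho$ and assume \eqref{eq:reg} for some $q\ge s+\lceil\kappa s/c_0\rceil$. Given any $\tau\ge1$, run soft squeezing with the sampler \eqref{eq:sampler} and
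\[
\nu^2=20\bar\rho\sigma^2\{n+\log(1/\delta)\},\qquad R_*^2=\tau\bar\rho\sigma^2s\Lambda/(c_0\mu)^2 .
\]
Then, with probability at least $1-3\delta$, we have $\|\beta^{(t)}-\beta^*\|_2\le2^{-t}R_0$ for all $t\le M$, and the $s$-sparse output satisfies
\begin{equation}\label{eq:error}
\|\beta^{(M)}-\beta^*\|_2^2\lesssim\tau\,\frac{\bar\rho}{\mu^2}\,\sigma^2s\log\frac{ep}{s\delta}.
\end{equation}
The expected number of operations, including all accesses to $X$, is
\begin{equation}\label{eq:cost}
\mathcal O\Big\{\Big(\frac n\tau+N\Big)\frac pA+\kappa snN\Big\}.
\end{equation}
Suppose in addition that $l_0$ is a sum over observations and $X_{ij}^2\le\bar\rho/n$ for all $i,j$. Then the sampler $g=(n/B)\sum_kr_{i_k}\tilde x_{i_k}$, with independent uniform $i_k$, gives the same error bounds at expected cost
\begin{equation}\label{eq:cost2}
\mathcal O\big\{(n/\tau+N)(p/A+\kappa s)\big\}.
\end{equation}
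\end{theorem}

Take $\tau=1$. Since $N$ equals $\kappa s$ up to logarithmic factors, \eqref{eq:cost} is $\mathcal O(np/A)$ once $\kappa s$ is smaller than $n\wedge\sqrt p$ by such factors. In \eqref{eq:cost2}, $n\wedge\sqrt p$ improves to $n\wedge p$. For fixed $\delta$ the cost is then $\mathcal O(np/\log(ep/s))$. The choice $\delta=1/p$ gives a polynomially small failure probability, as in \cite{SSB}, and keeps the same orders of error and cost when $\log^2p\le s\le p^{1-c}$. A larger $\tau$ trades error against cost in inverse proportion, as Theorem \ref{th:lower}(i) requires.

For well-conditioned problems with a bounded signal-to-noise ratio, the remainder terms can be dropped.

\begin{corollary}\label{co:exact}
In the setting of \eqref{eq:cost2}, let $\bar\rho=n$, $\mu\gtrsim n$, $L_0\lesssim1$, $R_0\lesssim\sigma$, $\tau=1$ and $\delta=0.01$. With probability at least $0.97$, soft squeezing has squared error $\mathcal O(\sigma^2s\log(ep/s)/n)$, and its expected cost is
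\[\mathcal O\big(np/\log(ep/s)\big).\]
Conversely, in the binary model with $p\ge16s$ and $n/\{s^2\log(ep/s)\}$ large enough, every procedure that attains this error rate with probability above $14/15$ has a budget of at least this order.
\end{corollary}

The binary model satisfies the hypotheses of the first part with probability tending to one as $n/\{s\log(ep/s)\}\to\infty$, by the restricted isometry property of random sign matrices. So the two parts determine the complexity of the same problem.

For random designs, neither bounded entries nor light tails are needed.

\begin{theorem}\label{th:random}
Let $(\tilde x_i,y_i)$, $i\le n$, be independent copies of $(\tilde x,\tilde x^T\beta^*+\epsilon)$, where $\Sigma=\EE\tilde x\tilde x^T$ has diagonal entries at most $1$. Assume that for all $j$ and $h$,
\[
\EE(\epsilon\tilde x)=0,\qquad \EE(\epsilon\,e_j^T\tilde x)^2\le\sigma^2,\qquad \EE(\tilde x^Th)^4\le L(h^T\Sigma h)^2,
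\]
and that $h^T\Sigma h\ge\mu\|h\|_2^2$ whenever $\|h\|_0\le2s+m$. Let the sampler average $\tilde x_i(\tilde x_i^T\beta-y_i)$ over $B$ unused rows. Take $\nu^2=2\sigma^2$ and $R_*^2=C\sigma^2s\Lambda/(n\mu^2)$, with $C$ sufficiently large. If $n\ge CN$, then the $n$ rows suffice, $\|\beta^{(M)}-\beta^*\|_2\le R_*$ with probability at least $1-\delta$, and the expected cost is $\mathcal O\{n(p/A+\kappa s)\}$.
\end{theorem}

\begin{remark}[Comparison with slow kill]
Consider least squares with $\bar\rho=\rho_+(1)$. Then $\kappa\le\kappa_0=\rho_+(2q)/\rho_-(q+s)$. Without ridge bias, \cite[Corollary 1]{SSB} needs $q>\kappa_0^2s/4$. Its error bound is at least of order $\sigma^2q\log(ep/q)/\mu$, and is reached after order $\kappa_0\log(R_0/R_*)$ passes over $X$. Theorem \ref{th:main} needs $q\gtrsim\kappa s$ and gives the error $\kappa\sigma^2s\log(ep/s)/\mu$ in a fraction $\mathcal O(1/\log(ep/s))$ of a pass.

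There are three qualifications. The constant $c_0$ is not optimized, so these are comparisons of orders. For a nonquadratic loss we use the Lipschitz constant $L_0$ and the second inequality in \eqref{eq:reg}, where \cite{SSB} uses a restricted smoothness number. Finally, our algorithm takes bounds on $s,\mu,L_0,\bar\rho,\sigma$ and $R_0$ as inputs.
\end{remark}

\begin{remark}[Related methods and the origin of the tools]
Restarting stochastic mirror descent with a hard thresholding between cycles is the scheme of \cite{JKT}; see also \cite{ANW}. Sampling by squared magnitude and clipped multiplicative updates come from sublinear optimization \cite{CHW}, and \eqref{eq:sparse} is Maurey's sparsification \cite{Pis}. Learning from a few attributes per example is studied in \cite{HK,MS}, and from a few experts per round in \cite{Sel}. The relevant bounds in those works retain a logarithm of the dimension, which cancels the saving at the minimax level.

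Our update is the Prod rule of \cite{CMS}, and our potential combines the entropy with a logarithmic barrier as in \cite{BCL}. The rate $\pi_v$ is matched to this potential. As a result, inspecting a fraction $1/A$ of the features \emph{adds} $A$ to $\log(ep/s)$ in the error bound instead of multiplying by it, and $A\asymp\log(ep/s)$ costs only a constant. The proof of Theorem \ref{th:lower}(i) and (ii) adapts an argument for adaptive sensing from \cite{ACD}.
\end{remark}

\section{Summary}\label{sec:sum}
Soft squeezing replaces the deletion of features by a reversible reduction in how often they are read. It keeps the geometric convergence and minimax accuracy of slow kill, and lowers the cost to order $np/\log(ep/s)$ for sparse models. Over the class of sub-Gaussian noise this order is optimal. For exactly Gaussian noise, Theorem \ref{th:lower}(ii) leaves a factor of order $\log\log(ep/s)$ between the upper and lower bounds, which we have not closed. The results are theoretical, and we make no claim about running times at practical sizes.

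\appendix
\subsection{Proof of Theorem \ref{th:lower}}
We may assume that no entry is read twice. Fix $s$ disjoint blocks of $k=\lfloor p/s\rfloor$ coordinates, so that $k\ge16$ and $sk\ge p/2$. We index the parameters by a vector $\theta$ with at most one nonzero entry per block, equal to $\pm\alpha$.

In the binary model, take $\beta^*=\theta$ and require $s\alpha\le1/4$. In the Gaussian model, require $s\alpha^2\le1$, draw $y_i\sim N(0,1)$, and let $\tilde x_i\mid y_i\sim N(y_i\theta,I)$. This is an instance of the model with $\Sigma=I+\theta\theta^T$, $\beta^*=\theta/(1+\|\theta\|_2^2)$ and noise variance $1/(1+\|\theta\|_2^2)$. In both cases the law of $y$ does not depend on $\theta$.

Fix $\theta$ outside one block. Let $P_0$ be the law of everything the procedure sees when that block is zero, and $P_{j,\pm}$ the law when the block equals $\pm\alpha e_j$. Let $Q_j$ be the sum of $y_i^2$ over the entries $(i,j)$ that are read. We claim that
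\begin{equation}\label{eq:kl}
\KL(P_0\|P_{j,\pm})\le3\alpha^2\EE_0Q_j,\qquad \KL(P_{j,\pm}\|P_0)\le3\alpha^2\EE_{j,\pm}Q_j .
\end{equation}
We apply the chain rule to the successive reads. In the Gaussian model the entries are independent given $y$. Reading $(i,j)$ contributes $\alpha^2y_i^2/2$, and other reads contribute nothing.

In the binary model, a row and its response have probability $2^{-p-1}(1+y_i\tilde x_i^T\theta)$. Suppose that the set $I$ of entries of row $i$ has been read. The next entry $X_{ij'}$ is then a sign with mean $y_i\theta_{j'}/H$, where $H=1+y_i\sum_{j''\in I}X_{ij''}\theta_{j''}\ge3/4$. These means lie in $[-1/3,1/3]$. Bounding $\KL$ by $\chi^2$, two such signs have divergence at most $9/8$ times the squared difference of their means. Thus reading $(i,j)$ contributes at most $2\alpha^2$. Reading $(i,j')$ with $j'\ne j$ contributes nothing if $j\notin I$, and at most $(9/8)(16/9)^2\alpha^2\theta_{j'}^2\le4\alpha^2\theta_{j'}^2$ if $j\in I$. Since $\|\theta\|_2^2\le1/16$, \eqref{eq:kl} follows.

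\emph{Parts (i) and (ii).} We have $\EE\sum_jQ_j\le Q'$, with $Q'=Q$ in the binary model and $Q'=2Q\log(enp/Q)$ in the Gaussian model. For the latter, use $y_i^2\le b+(y_i^2-b)_+$ and $\EE(y_i^2-b)_+\le2e^{-b/2}$ with $b=2\log(np/Q)$. Set $\alpha^2=p/(96Q')$. The assumed ranges of $Q$ give the required bounds on $\alpha$.

Draw the blocks independently. Each is zero with probability $1/2$, and otherwise has a uniformly random position and sign. Conditioning on a block being zero at most doubles an expectation of a nonnegative variable. Hence the average of $\KL(P_0\|P_{j,\pm})$ over blocks, positions, signs and the rest of $\theta$ is at most $6\alpha^2Q'/(sk)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $F$ count the $j$ with $\theta_j\ne0$ and $\theta_j\hat\beta_j\le0$. Under $P_0$, the events $\{\hat\beta_j\le0\}$ and $\{-\hat\beta_j\le0\}$ have average probability at least $1/2$. Therefore $\EE F\ge(s/2)(1/2-1/4)=s/8$. As $F\le s$, we get $\EP(F\ge s/16)\ge1/15$, and the same holds for some fixed $\theta$. The inequality $\|\hat\beta-\beta^*\|_2^2\ge F\alpha^2/4$ proves both parts.

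\emph{Part (iii).} Set $\alpha^2=(\log k)/(12n_0)$, so that $s\alpha\le1/4$. In each block, place $\alpha$ at an independent uniform position. Guess that position by the largest $|\hat\beta_j|$ in the block. By \eqref{eq:kl} and Fano's inequality, the guess is wrong with probability at least $1-(3\alpha^2n_0+\log2)/\log k\ge1/2$. So with probability at least $1/3$, at least $s/4$ guesses are wrong. Each wrong guess contributes at least $\alpha^2/2$ to the squared error, and $\log k\gtrsim\log(ep/s)$. \qed

\subsection{Proofs of Theorem \ref{th:main}, Corollary \ref{co:exact} and Theorem \ref{th:random}}
All three results rest on the next lemma, which is proved after them.

\begin{lemma}\label{le:general}
Let $l$ be differentiable, $\|\beta^*\|_0\le s$, $L\ge\mu$, and $\|\nabla l(\beta^*)\|_{(s)}\le\lambda\le c_0\mu R_*$. Suppose that a positive semidefinite $\Gamma$ with $\max_j\Gamma_{jj}\le L$ satisfies
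\begin{equation}\label{eq:H1}
\langle\nabla l(\beta)-\nabla l(\beta'),\beta-\beta'\rangle\le(\beta-\beta')^T\Gamma(\beta-\beta')\quad\text{for all }\beta,\beta'.
\end{equation}
Suppose also that whenever $\|\beta\|_0\le s+m$, we have $G(\beta)\ge\mu\|\beta-\beta^*\|_2^2$ and the sampler satisfies, conditionally on the past,
\begin{equation}\label{eq:H2}
\EE g=\nabla l(\beta),\qquad \max_j\EE g_j^2\le2\lambda^2+4LG(\beta)+\nu^2/B .
\end{equation}
Then, with probability at least $1-\delta$, $\|\beta^{(t)}-\beta^*\|_2\le2^{-t}R_0$ for all $t\le M$.
\end{lemma}

We also need to count rounds. Because $2^{-t}R_0>2^{M-t-1}R_*$ and $\sum_{i\ge1}4^{-i}\log(2ei^2)<\infty$,
\begin{equation}\label{eq:count}
\sum_tT_t\lesssim N,\qquad \sum_tT_tB_t\lesssim N+\frac{s\Lambda\nu^2}{\mu^2R_*^2}.
\end{equation}
The last part of this appendix shows that a round takes $\mathcal O(B_tp/A+\kappa s)$ expected operations, apart from setting up the sampler. This holds whether or not the cycle succeeds.

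\medskip\noindent\textbf{Proof of Theorem \ref{th:main}.}
By Jensen's inequality over the $s$ largest entries,
\[
\EE\exp\frac{\|X^T\epsilon\|_{(s)}^2}{s\bar\rho\sigma^2}\le\frac1s\sum_{j=1}^p\EE\exp\frac{\langle x_j,\epsilon\rangle^2}{\bar\rho\sigma^2}\le\frac{2p}s .
\]
Hence $\|\nabla l(\beta^*)\|_{(s)}^2\le\lambda^2:=\bar\rho\sigma^2s\Lambda$ with probability at least $1-\delta$, and $\lambda\le c_0\mu R_*$. A $1/2$-net of the sphere gives $\EP(\|\epsilon\|_2>b)\le2\cdot5^n\exp\{-b^2/(4\sigma^2)\}$. Hence $2\bar\rho\|\epsilon\|_2^2\le\nu^2$ with probability at least $1-\delta$. Fix a $y$ for which both events occur.

Condition \eqref{eq:H1} holds with $\Gamma=L_0X^TX$. Taking $\beta=\beta^*+e_1$ in \eqref{eq:reg} then shows that $L\ge\mu$. Both samplers are unbiased, and for both a single draw has second moment at most $\bar\rho\|r\|_2^2$ in each coordinate. By \eqref{eq:reg}, $\bar\rho\|r+\epsilon\|_2^2\le LG(\beta)$. Consequently,
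\[
\EE g_j^2\le\langle x_j,r\rangle^2+\frac{\bar\rho\|r\|_2^2}{B}
\le2\lambda^2+2LG(\beta)+\frac{2\bar\rho\|\epsilon\|_2^2+2LG(\beta)}{B},
\]
which implies \eqref{eq:H2}. Lemma \ref{le:general} and $2^{-M}R_0\le R_*$ give the error bounds.

Since $\log(1/\delta)\le N$, \eqref{eq:count} yields $\sum_tT_tB_t\lesssim n/\tau+N$. Setting up \eqref{eq:sampler} takes $\mathcal O(\kappa sn+B_t)$ operations: we form $X\beta$ and $r$, and draw the rows from an alias table. The uniform sampler needs only $B_t$ entries of $r$, at cost $\mathcal O(\kappa sB_t)$. Summing over the rounds proves \eqref{eq:cost} and \eqref{eq:cost2}. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{co:exact}.}
Here $\kappa\lesssim1$, $\mu\asymp n$ and $A\asymp\Lambda\asymp\log(ep/s)$. If $R_*\ge R_0$, return $\beta^{(0)}$. Otherwise $M\log(eM)\lesssim4^M\lesssim R_0^2/R_*^2\lesssim n/(s\Lambda)$, so $N\lesssim n$. As $s\le p/\log(ep/s)$, \eqref{eq:cost2} gives the stated cost. For the converse, apply Theorem \ref{th:lower}(i) with $Q$ equal to a sufficiently small multiple of $np/\log(ep/s)$. \qed

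\medskip\noindent\textbf{Proof of Theorem \ref{th:random}.}
Write $h=\beta-\beta^*$. We apply Lemma \ref{le:general} to the population loss $l(\beta)=h^T\Sigma h/2$, with $\Gamma=\Sigma$, $\lambda=0$ and $G(\beta)=h^T\Sigma h$. Note that $\mu\le1\le L$. The Cauchy--Schwarz inequality gives $(\Sigma h)_j^2\le G(\beta)$ and $\EE\{(e_j^T\tilde x)^2(\tilde x^Th)^2\}\le LG(\beta)$. Therefore
\[\EE g_j^2\le G(\beta)+\{2LG(\beta)+2\sigma^2\}/B,\]
and \eqref{eq:H2} holds. By \eqref{eq:count}, the number of rows used is $\mathcal O(N+n/C)$, which is at most $n$ for large $C$. Each round costs $\mathcal O\{B_t(p/A+\kappa s)\}$. \qed

\medskip
To prove Lemma \ref{le:general}, fix a cycle $t$ in which $d=\beta^*-\beta^{(t)}$ satisfies $\|d\|_2\le R$. As $d$ is $2s$-sparse, $\|d\|_1\le W$. Define $u_v=a+\langle v,d\rangle_+$, so that
\[
\sum_vu_vv=d,\qquad \|u\|_1\le2W,\qquad a\le u_v\le a+R .
\]
We track the potential
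\[
D(w)=\sum_v\Big\{u_v\log\frac{u_v}{w_v}-u_v+w_v+Aa\Big(\frac{u_v}{w_v}-1-\log\frac{u_v}{w_v}\Big)\Big\}\ge0 .
\]
A learning round multiplies each weight by at most $3/2$, and a shrinking round increases none. So $\|w\|_1\le9W$ at all times.

\begin{lemma}\label{le:round}
Let $K=16W(1+A/\sqrt s)$ and $f_v=w_v+2u_v$. If one round takes $w$ to $w'$, then, conditionally on the past,
\begin{equation}\label{eq:round}
K\log\EE\exp\frac{D(w')-D(w)}{K}\le\EE\sum_v\big\{-z_v(w_v-u_v)+4f_vz_v^2\big\}.
\end{equation}
\end{lemma}

The right-hand side of \eqref{eq:round} does not involve the inspection rates. On average, the potential moves as if every feature had been read.

\medskip\noindent\textbf{Proof of Lemma \ref{le:general}.}
Let $\Psi$ denote the right-hand side of \eqref{eq:round}. In a shrinking round, $\|w\|_1-\|u\|_1\ge4W$ and $\sum_vf_v\le13W$, and so
\begin{equation}\label{eq:shrink}
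\Psi\le-\frac{4W}{26}+\frac{52W}{26^2}=-\frac W{13}.
\end{equation}

Now consider a learning round, and let $h=\bar\beta-\beta^*=\sum_v(w_v-u_v)v$. Here $\|h\|_1\le\|w-u\|_1\le8W$ and $\sum_vf_v\le10W$. The point $\beta$ in \eqref{eq:sparse} is $(s+m)$-sparse and has mean $\bar\beta$. Writing $\bar G=\EE G(\beta)$, Jensen's inequality gives $\bar G\ge\mu\|h\|_2^2$. By \eqref{eq:H2}, the bound $\lambda\le c_0\mu R$ and the choice of $B_t$, we have $\EE g_j^2\le2L\mu R^2+4L\bar G$. Since $|\clip(b)-b|\le b^2/2$ for all real $b$,
\begin{align}
\Psi&\le-\gamma\,\EE\langle\nabla l(\beta),h\rangle+(4W+40W)\gamma^2(2L\mu R^2+4L\bar G)\notag\\
&=-\gamma\big\{\EE\langle\nabla l(\beta),h\rangle-88c_0\mu R^2-176c_0\bar G\big\}.\label{eq:learn1}
\end{align}
Because $\EE\beta=\bar\beta$,
\[
\EE\langle\nabla l(\beta),h\rangle=\bar G-\EE\langle\nabla l(\beta)-\nabla l(\bar\beta),\beta-\bar\beta\rangle+\langle\nabla l(\beta^*),h\rangle .
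\]
By \eqref{eq:H1} and the independence of $v_1,\dots,v_m$, the middle expectation is at most $L\|w\|_1^2/m\le72c_0\mu R^2$. For the last term, separate the $s$ largest entries of $\nabla l(\beta^*)$ from the others, which are at most $\lambda/\sqrt s$ in magnitude. This gives
\[
|\langle\nabla l(\beta^*),h\rangle|\le\lambda\|h\|_2+\frac{\lambda\|h\|_1}{\sqrt s}
\le\frac\mu4\|h\|_2^2+\frac{\lambda^2}\mu+12\lambda R
\le\frac\mu4\|h\|_2^2+13c_0\mu R^2 .
\]
Substituting into \eqref{eq:learn1} and using $176c_0\le1/4$, we obtain
\begin{equation}\label{eq:learn2}
\Psi\le-\gamma\mu\big(\tfrac12\|h\|_2^2-173c_0R^2\big).
\end{equation}

Next we bound the initial potential $D_0$, at which all weights equal $a$. For $b\ge0$ we have $(a+b)\log(1+b/a)-b\le b\log(1+b/a)$ and $1+b/a\le(p/s)\exp(2sb/W)$. Hence
\[
D_0\le\|d\|_1\log\frac ps+\frac{2s\|d\|_2^2}{W}+A\|d\|_1\le W\{\log(ep/s)+A\}.
\]
The definition of $A$ now gives $D_0+K\log(1/\delta)\le32W\Lambda$. Also $K\le32W\Lambda$, because $1\le A\le\Lambda$.

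By Lemma \ref{le:round}, $\exp\{(D-D_0-\sum\Psi)/K\}$ is a supermartingale with initial value one, where the sum runs over the completed rounds. Apply Markov's inequality after $T_t$ rounds and use $D\ge0$. With probability at least $1-\delta/\{2(M-t)^2\}$,
\[
-\sum\Psi\le D_0+K\{\log(1/\delta)+\omega_t-1\}\le32W\Lambda\omega_t\le32c_0\gamma\mu R^2T_t .
\]
The last step uses $\gamma\mu R^2=c_0W/(2\kappa s)$. If $T'$ is the number of shrinking rounds, \eqref{eq:shrink} and \eqref{eq:learn2} turn this into
\[
\frac{\gamma\mu}{2}\sum_{\text{learning rounds}}\|h\|_2^2+\frac{WT'}{13}\le205c_0\gamma\mu R^2T_t .
\]
It follows that $T'\le2665c_0^2T_t\le T_t/2$. By convexity, $\|\tilde\beta-\beta^*\|_2^2\le820c_0R^2\le R^2/16$. Since $\beta^{(t+1)}$ is a nearest $s$-sparse vector to $\tilde\beta$,
\[\|\beta^{(t+1)}-\beta^*\|_2\le2\|\tilde\beta-\beta^*\|_2\le R/2 .\]
The lemma follows by induction on $t$, as $\sum_{i\ge1}\delta/(2i^2)\le\delta$. \qed

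\medskip\noindent\textbf{Proof of Lemma \ref{le:round}.}
The $v$th term of $D$ has derivative $(1-u_v/w_v)(1+Aa/w_v)$ in $w_v$, so it decreases on $(0,u_v]$. As $u_v\ge a$, raising a weight to the floor cannot increase $D$. Dropping the subscript, the change caused by $w\mapsto w(1-z)$ is
\[
-u\log(1-z)-zw+\frac{Aau}{w}\,\frac{z}{1-z}+Aa\log(1-z).
\]
For $|z|\le1/2$ we have $z\le-\log(1-z)\le z+z^2$ and $z/(1-z)\le z+2z^2$. So this change is at most $(1+Aa/w)\{-z(w-u)+2uz^2\}$. With $I_v$ indicating that $v$ is marked,
\[
D(w')-D(w)\le Z:=\sum_v\frac{I_vY_v}{\pi_v},\qquad Y_v=-z_v(w_v-u_v)+2u_vz_v^2 .
\]
Note that $|Y_v|\le f_v|z_v|$ and $\sum_vf_v\le13W$. Using $w_v\ge a$, $u_v\le a+R$ and $A\le p$, we also have
\[
f_v/\pi_v\le f_v+Aa+2Au_v\le13W+3Aa+2AR\le K .
\]

First condition on $z$, which is independent of the marks. Since $e^b\le1+b+b^2$ for $|b|\le1$,
\[
\EE(e^{Z/K}\mid z)=\prod_v\big\{1+\pi_v(e^{Y_v/(K\pi_v)}-1)\big\}
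\le\exp\sum_v\Big(\frac{Y_v}K+\frac{Y_v^2}{K^2\pi_v}\Big)\le e^{S/K},
\]
where $S=\sum_v(Y_v+f_vz_v^2)$. We have $|S|\le\frac32\sum_vf_v|z_v|\le K$. By the Cauchy--Schwarz inequality, $S^2\le\frac94\cdot13W\sum_vf_vz_v^2\le2K\sum_vf_vz_v^2$. Averaging over $z$ with the same bound on $e^b$ gives
\[
K\log\EE e^{S/K}\le\EE S+\EE S^2/K\le\EE\sum_v(Y_v+3f_vz_v^2).
\]
This implies \eqref{eq:round}, because $2u_v\le f_v$. \qed

\subsection{Implementation details}
A round must be carried out without scanning all $2p$ weights. Since $a\le w_v\le9W=18pa$, we store the signed features in $\mathcal O(\log(ep))$ buckets $\{v:2^ka\le w_v<2^{k+1}a\}$. Each bucket is an array with position pointers, so moving a feature takes constant amortized time.

For step a), every member of bucket $k$ has $\pi_v\le\bar\pi_k:=1\wedge(2^{k+1}/A)$. Select candidates at rate $\bar\pi_k$ by geometric jumps through the array, and mark each candidate with probability $\pi_v/\bar\pi_k$. The expected number of candidates is at most $2\|w\|_1/(Aa)\le36p/A$.

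For step b), build an alias table that picks bucket $k$ with probability proportional to $2^k$ times its size. Choose a uniform member of that bucket and accept it with probability $w_v/(2^{k+1}a)\ge1/2$. The $m$ draws take $\mathcal O(m+\log(ep))$ expected time.

In step c), each marked feature costs $\mathcal O(B_t)$. The total $\|w\|_1$ is updated along the way. The sum of $w_v$ over the learning rounds is kept with a time stamp and is brought up to date only when $w_v$ changes.

Because $A\le\log(ep)\vee\sqrt p$, we have $\log(ep)\lesssim p/A$. A round therefore costs $\mathcal O(B_tp/A+\kappa s)$ in expectation, in addition to the set-up of the sampler. Resetting the weights, forming $\tilde\beta$ and selecting its $s$ largest entries take $\mathcal O(p)$ operations per cycle. This is absorbed in the cost of the rounds, since $T_t\ge A$.

\begin{thebibliography}{99}
\bibitem{SSB} Y.~She, J.~Shen, and A.~Barbu, ``Slow kill for big data learning,'' arXiv:2305.01726, 2023.
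\bibitem{LB} H.~Liu and R.~F. Barber, ``Between hard and soft thresholding: optimal iterative thresholding algorithms,'' \emph{Information and Inference}, vol.~9, 2020.
\bibitem{AS} K.~Axiotis and M.~Sviridenko, ``Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime,'' in \emph{Proc. ICML}, 2022.
\bibitem{LMW} H.~Lin, V.~Mirrokni, and D.~P. Woodruff, ``The condition-number barrier in sparse least squares,'' arXiv:2608.02588, 2026.
\bibitem{RWY} G.~Raskutti, M.~J. Wainwright, and B.~Yu, ``Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{BLT} P.~C. Bellec, G.~Lecu\'e, and A.~B. Tsybakov, ``Slope meets Lasso: improved oracle bounds and optimality,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{ANW} A.~Agarwal, S.~Negahban, and M.~J. Wainwright, ``Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions,'' in \emph{Proc. NIPS}, 2012.
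\bibitem{JKT} A.~Juditsky, A.~Kulunchakov, and H.~Tsyntseus, ``Sparse recovery by reduced variance stochastic approximation,'' \emph{Information and Inference}, vol.~12, 2023.
\bibitem{SL} J.~Shen and P.~Li, ``A tight bound of hard thresholding,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2018.
\bibitem{HCN} J.~Haupt, R.~M. Castro, and R.~Nowak, ``Distilled sensing: adaptive sampling for sparse detection and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{MN} M.~L. Malloy and R.~D. Nowak, ``Sequential testing for sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{CHW} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff, ``Sublinear optimization for machine learning,'' \emph{J. ACM}, vol.~59, 2012.
\bibitem{Pis} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
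\bibitem{HK} E.~Hazan and T.~Koren, ``Linear regression with limited observation,'' in \emph{Proc. ICML}, 2012.
\bibitem{MS} T.~Murata and T.~Suzuki, ``Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{Sel} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori, ``Prediction with limited advice and multiarmed bandits with paid observations,'' in \emph{Proc. ICML}, 2014.
\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Machine Learning}, vol.~66, 2007.
\bibitem{BCL} S.~Bubeck, M.~B. Cohen, and Y.~Li, ``Sparsity, variance and curvature in multi-armed bandits,'' in \emph{Proc. ALT}, 2018.
\bibitem{ACD} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport, ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
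\end{thebibliography}
\end{document}
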